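\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\rank}{\textup{rank}\,}
\newcommand{\rankpsd}{\textup{rank}_{\textup{psd}}\,}
\newcommand{\rankq}{\textup{rank}_{\textup{psd}}^{\QQ}\,}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\S}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Rational and real psd rank of polytopes]{Rational and real positive semidefinite rank of polytopes are not polynomially related}
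\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fawzi, Gouveia and Robinson found a rational polytope whose slack matrix has positive semidefinite (psd) rank four but has no rational psd factorization of that size. We show that the cost of requiring rational factors can be exponential in a power of the psd rank. There is a small constant $c>0$ such that, for every large $k$, some rational polytope has a slack matrix of psd rank at most $k$ whose rational psd factorizations all have size at least $2^{k^c}$. For slack matrices this is best possible up to the value of $c$. The polytopes, whose dimension grows with $k$, even have semidefinite lifts of size at most $k$ with rational coefficients.
\end{abstract}

\maketitle

The \emph{positive semidefinite (psd) rank} of the slack matrix of a polytope is the size of its smallest semidefinite lift \cite{GPT13,FMP12}. Fawzi, Gouveia and Robinson \cite{FGR16} gave a rational three-dimensional polytope for which this rank is four, but becomes at least five if the factors must be rational. In this note we ask how much can be lost: does a rational polytope with a small semidefinite lift always have a rational psd factorization of polynomially related size? We show that it does not. We construct rational polytopes of growing dimension with psd rank at most $k$ and rational psd rank at least $2^{k^c}$, where $c>0$ is a small absolute constant (Theorem~\ref{thm:main}). No rational polytope of psd rank $k$ has rational psd rank above $2^{k^2}$.

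Shitov \cite{Shi17} extended the result of \cite{FGR16} by separating the psd ranks over $\QQ$ and over any larger real number field, for general matrices and again by a margin of one. For the nonnegative rank, the question of Cohen and Rothblum \cite{CR93} on dependence on the field was settled in \cite{CKM17,Shi21}. We know of no earlier family of slack matrices on which the ratio of rational to real psd rank was shown to be unbounded. The strong lower bounds of \cite{LRS15,KL26,PP26} hold for real factorizations, so they do not distinguish the two fields.

We write $\S^k_+$ for the cone of $k\times k$ real psd matrices, and $[\,\cdot\,]$ for the indicator of a statement.

\begin{definition}
A \emph{psd factorization} of size $k$ of a nonnegative matrix $M$ is an expression $M_{ij}=\operatorname{tr}(A_iB_j)$ with all $A_i,B_j\in\S^k_+$. The least possible size is $\rankpsd M$. For rational $M$, the least size with all $A_i$ and $B_j$ rational is $\rankq M$.

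The \emph{slack matrix} $S_P$ of a rational polytope $P$ of positive dimension lists the slack of each vertex in each facet inequality, the inequalities being written with rational coefficients. A \emph{lift} of $P$ of size $k$ is an expression $P=\pi(\S^k_+\cap L)$ with $L$ an affine space and $\pi$ a linear map. It has \emph{rational coefficients} if $L$ and $\pi$ are defined over $\QQ$.
\end{definition}

Our plan is to build a matrix from translates of a form $f$ that is a sum of squares over $\RR$ but not over $\QQ$. From a small rational factorization we will extract a rational sum of squares for $f$. The idea of recovering a form from its translates as a term of lowest order is taken from Scheiderer's work on spectrahedral shadows \cite{Sch18} (see also \cite{Faw21}). That work uses Taylor expansions on a variety. Our matrix is finite, and we use a dimension count in their place. The rest of the construction serves to fit the matrix inside a polytope with a small lift.

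The example has three ingredients, of which the first is the form. Throughout, $\sigma=(\xi,\eta)$ denotes a point with six coordinates, split into two triples.

\begin{lemma}\label{lem:form}
There is a form $f\in\QQ[\xi,\eta]$, quadratic in $\xi$ and quadratic in $\eta$, that is a sum of squares of real bilinear forms but not a sum of squares in $\QQ[\xi,\eta]$.
\end{lemma}

\begin{proof}
By \cite[Thm.~2.1]{Sch16} there is a rational ternary quartic form $f_0$ that is a sum of squares over $\RR$ but not over $\QQ$. Write $f_0(\xi)=Q(\xi\xi^T)=Q'(\xi\xi^T)$, where $Q$ and $Q'$ are quadratic forms on symmetric $3\times3$ matrices, $Q$ is real and psd, and $Q'$ is rational. The difference $Q'-Q$ vanishes on matrices of rank one, so it is a linear combination of $2\times2$ minors. The $2\times 2$ minors of $U=(\xi\eta^T+\eta\xi^T)/2$ are $-\delta_{ij}\delta_{kl}/4$, where $\delta_{ij}=\xi_i\eta_j-\xi_j\eta_i$. Hence, for a large integer $N$, the rational form
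\[ f=Q'(U)+N\sum_{i<j}\delta_{ij}^2 \]
is the sum of $Q(U)$ and a psd quadratic form in the $\delta_{ij}$. It is not a rational sum of squares, because $f(\xi,\xi)=f_0(\xi)$.
\end{proof}

Fix an integer $d\geq2$ and let $G=\{0,1,\dots,100d\}^6$. The second ingredient encodes the points of $G$ as solutions of a system of Boolean constraints. Parts (1) and (2) below will give us a polytope, and part (3) will give the lower bound.

\begin{lemma}\label{lem:system}
There is a system of $d^{O(1)}$ constraints on $d^{O(1)}$ Boolean variables $z_e$, $e\in E$, with at most five variables in each constraint, and there is a linear map $\tau:\{0,1\}^E\to G$, with the following properties.
\begin{enumerate}
\item The zero vector is a solution. The variables are either \emph{primary} or \emph{parity} variables. There is one parity variable for each pair of primary variables, constrained to be their sum modulo two. The map $\tau$ and all other constraints, which we call primary, involve only primary variables.
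\item If a real polynomial $g$ of degree at most four is nonnegative on $G$, then $g(\tau(z))=\sum_\Gamma\varphi_\Gamma(z)$ on $\{0,1\}^E$. Here $\Gamma$ runs over the primary constraints, and $\varphi_\Gamma$ is a function of the variables of $\Gamma$ that is nonnegative whenever $\Gamma$ holds.
\item For every polynomial map $h:\{0,1\}^E\to\QQ^m$ of degree at most $d$ there is a polynomial map $\widehat h:\QQ^6\to\QQ^m$ of degree at most $32d$ such that $\widehat h(0)=h(0)$ and
\[ \widehat h(\sigma)\in\spn\{h(z): z\text{ is a solution and }\tau(z)=\sigma\}\qquad\text{for all }\sigma\in G. \]
\end{enumerate}
\end{lemma}

\begin{proof}
Start with six groups of $100d$ \emph{counting variables}, and let $\tau$ count the ones in each group. The polynomials of degree at most four that are nonnegative on $G$ form a pointed cone in a space of fixed dimension, cut out by $d^{O(1)}$ inequalities with integer coefficients of magnitude $d^{O(1)}$. This cone has $d^{O(1)}$ extreme rays, and by Cramer's rule each has a generator with integer coefficients of magnitude $d^{O(1)}$. We multiply the generators by $8d$, so that their nonzero values on $G$ are at least $8d$.

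For each generator $g$ we add the following variables and constraints. Expand
\[ g(\tau(z))-g(0)=\sum_i m_i^+-\sum_i m_i^-, \]
where the $m_i^\pm$ are products of between one and four counting variables, with repetitions allowed. For each term add a variable constrained to equal that product. Also add variables $r_1,\dots,r_{g(0)}$ and $s_1,\dots,s_B$, where $B=\max_G g$. The \emph{left list} consists of the variables for the $m_i^+$ together with the $r_i$. The \emph{right list} consists of the variables for the $m_i^-$ together with the $s_i$. Pad the lists to a common length $n\geq2$ with variables constrained to be zero.

Join the left list to the right list by a network with $2d+1$ consecutive stages. Each stage is a bubble sort network on $n$ wires. It has $\binom n2$ switches, and it can realize any permutation if each switch is set to pass or to exchange its two inputs. Every wire segment is a variable, with the two lists as the initial and final segments. At each switch we impose the constraint that the two inputs have the same sum as the two outputs.

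All variables so far are primary. Adding the parity variables gives (1). By construction,
\[ g(\tau(z))-\sum_i(1-r_i)-\sum_i s_i \]
is a signed sum of expressions of the form ``left side minus right side'' of a primary constraint. Each $r_i$ and $s_i$ occurs in a switch, so (2) holds for the generators. It therefore holds for the whole cone.

To prove (3), first substitute for the parity variables, which makes $h$ a polynomial of degree at most $2d$ in the primary variables. We next average over the networks. Suppose that the two lists of a network are given values with equally many ones. Choose permutations $\pi_1,\dots,\pi_{2d+1}$ uniformly among the tuples whose product carries the left values to the right values. Realize $\pi_j$ in stage $j$ by a setting that depends only on $\pi_j$. This fills in the network and satisfies all its switches. We do so independently for the different networks.

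For any monomial of degree at most $2d$, each network has a stage $j$ such that no output of a switch in that stage occurs in the monomial. The permutations other than $\pi_j$ are independent and uniform, since the number of ways to complete them is constant. A variable before stage $j$ equals an entry of the left list, at a position determined by $\pi_1,\dots,\pi_{j-1}$. A variable after it equals an entry of the right list, at a position determined by $\pi_{j+1},\dots,\pi_{2d+1}$. So the distribution of these positions does not depend on the values in the lists. The expectation of $h$ is therefore given by a fixed polynomial of degree at most $2d$ in the lists and the counting variables.

Substituting the products $m_i^\pm$ and the padding zeros raises the degree to at most $8d$. Now symmetrize as in \cite{MP69}, averaging over permutations within each group of counting variables and, for each $g$, within the $r_i$ and within the $s_i$. The result is a polynomial map $\overline h(\sigma,(\alpha_g,\beta_g)_g)$ of degree at most $8d$, where $\alpha_g=\sum r_i$ and $\beta_g=\sum s_i$. Its value at the origin is $h(0)$.

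Fix $\sigma\in G$ and let $W$ be the span in (3). The lists of $g$ have equally many ones when
\begin{equation}\label{eq:line}
(\alpha_g,\beta_g)=(g(0)-j_g,\ g(\sigma)-j_g),\qquad j_g\in\{0,1,\dots,\min(g(0),g(\sigma))\}.
\end{equation}
If this holds for all $g$, then $\overline h$ is an average of values of $h$ at solutions, and so lies in $W$. Whenever the minimum in \eqref{eq:line} is positive, it is at least $8d$. By interpolation, $\overline h$ then stays in $W$ for arbitrary rational values of those $j_g$. Define $\widehat h(\sigma)$ by substituting
\[ (\alpha_g,\beta_g)=\begin{cases}(0,\ g(\sigma))&\text{if }g(0)=0,\\ (g(0)-g(\sigma),\ 0)&\text{if }g(0)>0.\end{cases} \]
This point is always on the line in \eqref{eq:line}, and it has $j_g=0$ when the minimum is zero. Thus $\widehat h(\sigma)\in W$. The substitution has degree at most four and vanishes at $\sigma=0$, which completes the proof.
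\end{proof}

The third ingredient splits each Boolean variable between a row and a column. It is a version of a construction of Codenotti, Pudl\'ak and Resta \cite{CPR00}. Choose a prime $q$ with $4|E|\leq q\leq 8|E|$, and let $\cF$ be the set of flags (incident point--line pairs) in the projective plane over $\mathbb F_q$. For flags $a=(p,\ell)$ and $b=(p',\ell')$, write $a\to b$ if $p\neq p'$, $\ell\neq\ell'$ and $p\in\ell'$. Two flags are \emph{adjacent} if there is an arrow between them in either direction. The ordered pair $(a,b)$ is \emph{admissible} if $a=b$ or $a\to b$.

\begin{lemma}\label{lem:flags}
\quad
\begin{enumerate}
\item Let $(a,b)$ and $(a',b)$ be admissible. The bits $[a\neq b]$ and $[a'\neq b]$ differ if and only if $a$ and $a'$ are adjacent. In that case $b$ is determined by $a$ and $a'$.
\item There is an integer matrix $T$ indexed by $\cF\times\cF$ that has ones on the diagonal, vanishes outside the admissible pairs, and has rank at most $|\cF|/(2|E|)$.
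\end{enumerate}
\end{lemma}

\begin{proof}
If the bits differ, then $b$ equals exactly one of $a$ and $a'$, so these two are adjacent. Conversely, suppose that $a\to a'$. The points of $a$ and $a'$ are distinct, and both lie on the line of $a'$ and on the line of $b$. These lines therefore coincide. This rules out $a'\to b$, so $b=a'\neq a$, and (1) follows.

For (2), set $T\big((p,\ell),(p',\ell')\big)=[p=p']-[p\in\ell']+[\ell=\ell']$. This is $1$ on the diagonal, $-1$ on the arrows and $0$ elsewhere. The first two terms depend on the row only through $p$, and the last only through $\ell$. Hence $\rank T\leq2(q^2+q+1)=2|\cF|/(q+1)$.
\end{proof}

We can now describe the matrix. Let $X=\cF^E$. For $x,y\in X$, let $z(x,y)$ be the vector of bits $[x_e\neq y_e]$, and put $\tau(x,y)=\tau(z(x,y))$. Call $(x,y)$ \emph{legal} if every $(x_e,y_e)$ is admissible and $z(x,y)$ solves the system of Lemma~\ref{lem:system}. Rows and columns are both indexed by $\Omega=X\times X$. The coordinates of $\Omega$ fall into two \emph{halves}, each with its own copy of the system. For $x=(x^1,x^2)$ and $y=(y^1,y^2)$, let
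\[ F(x,y)=f\big(\tau(x^1,y^1)-\tau(x^2,y^2)\big), \]
and let $V(x,y)$ be the total number of inadmissible coordinates and violated constraints in the two halves. Our matrix is
\[ M=F+tV, \]
where $t$ is a large integer chosen in Proposition~\ref{prop:polytope}. It agrees with $F$ when both halves are legal.

Two known facts about lifts will be used.

\begin{proposition}\label{prop:quotes}
Let $P$ be a polytope of positive dimension.
\begin{enumerate}
\item \cite{GPT13,FMP12} The polytope $P$ has a lift of size $k$ if and only if $\rankpsd S_P\leq k$.
\item \cite[Thm.~4]{FS18} If $P$ has a lift of size $k$, then it has at most $2^{k^2}$ vertices.
\end{enumerate}
\end{proposition}

We first place the rows of $M$ in a polyhedral cone that has a small semidefinite description. A \emph{conjunction} is the indicator function on $\Omega$ of an assignment of flags to at most $40$ coordinates. There are $d^{O(1)}$ conjunctions. Let $\cJ$ be the cone they generate; it contains every nonnegative function of at most $40$ coordinates. Let $\Sigma$ be the cone of sums of squares of real linear combinations of conjunctions. A conjunction is its own square, so $\cJ\subseteq\Sigma$.

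Consider the linear functionals $\mu$ on the span of the conjunctions of at most five coordinates. Let $\cD$ consist of those that are nonnegative on these conjunctions and have $\mu(1)=1$. This is a Sherali--Adams relaxation \cite{SA90} of the probability distributions on the rows, and it is a rational polytope. Each $\mu\in\cD$ has consistent marginal distributions on the sets of at most five coordinates. We write $\cF_e$ for the support of its marginal at the coordinate $e$, and set
\[ F_\mu(y)=\mu(F(\cdot,y)),\qquad V_\mu(y)=\mu(V(\cdot,y)). \]
We say that $\mu$ \emph{pins} a half if $\cF_e$ contains two adjacent flags for some primary coordinate $e$ of that half.

\begin{lemma}\label{lem:cases}
Let $\mu\in\cD$. The following hold for all sufficiently large $t$, depending on $\mu$.
\begin{enumerate}
\item If $\mu$ pins neither half, then $F_\mu+tV_\mu\in\Sigma$.
\item If $\mu$ pins at least one half and $F_\mu\geq0$ on the zero set of $V_\mu$, then $F_\mu+tV_\mu\in\cJ$.
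\end{enumerate}
\end{lemma}

\begin{proof}
The function $V_\mu$ is a sum of terms in $\cJ$, one for each coordinate and one for each constraint. Say that $y$ \emph{fits} a set $I$ of coordinates if the terms of all coordinates and constraints inside $I$ vanish at $y$. This means that $(a,y_e)$ is admissible for all $e\in I$ and $a\in\cF_e$, and that each constraint inside $I$ is satisfied by the bits $[x_e\neq y_e]$ for every $x$ in the support of its marginal.

Let $\cJ_\mu$ be the convex cone of functions $\varphi$ such that $\varphi+tV_\mu\in\cJ$ for all large $t$. The sum of the terms inside $I$ depends only on the coordinates in $I$, and is positive wherever $y$ does not fit $I$. Therefore:
\begin{itemize}
\item[($*$)] if $|I|\leq40$, and $\varphi$ depends only on the coordinates in $I$ and is nonnegative at every $y$ that fits $I$, then $\varphi\in\cJ_\mu$.
\end{itemize}
The function $F_\mu$ is a sum of functions of at most four coordinates. If no $y$ fits some set of at most $30$ coordinates, then ($*$) gives $F_\mu\in\cJ_\mu$ and we are done. So assume that every such set is fit by some $y$.

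\emph{A half that is not pinned.} Choose $x^*_e\in\cF_e$ for each of its coordinates, and put $I_e=\{e\}$. For primary $e$, Lemma~\ref{lem:flags}(1) gives
\begin{equation}\label{eq:free}
[a\neq y_e]=[x^*_e\neq y_e]\qquad\text{whenever }a\in\cF_e\text{ and }y\text{ fits }I_e.
\end{equation}

\emph{A half that is pinned.} We claim that each of its coordinates $e$ lies in a set $I_e$ of at most six coordinates such that, for each $a\in\cF_e$, the bit $[a\neq y_e]$ is the same for all $y$ that fit $I_e$. By Lemma~\ref{lem:flags}(1) it is enough to check this for one $a\in\cF_e$.

Let $e_0$ be a primary coordinate with adjacent flags $a_0,a_0'\in\cF_{e_0}$. These determine $y_{e_0}$, so we take $I_{e_0}=\{e_0\}$. For another primary coordinate $e$, take $I_e=\{e_0,e,e'\}$, where $e'$ is the parity coordinate of $e_0$ and $e$. The support of the marginal on $I_e$ contains triples $(a_0,a,b)$ and $(a_0',a',b')$. If $y$ fits $I_e$, then both triples give bits with an even sum, and their first bits differ. So either $a,a'$ or $b,b'$ are adjacent. Hence $y$ is determined at two of the three coordinates, and by parity all three bits of $(a_0,a,b)$ are determined. Finally, for the parity coordinate $e$ of a pair $e_1,e_2$, take $I_e=I_{e_1}\cup I_{e_2}\cup\{e\}$. This proves the claim.

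For each $e$ in this half, let $y^*_e$ be the coordinate $y_e$ of some $y$ that fits $I_e$. Then
\begin{equation}\label{eq:pinned}
[a\neq y_e]=[a\neq y^*_e]\qquad\text{whenever }a\in\cF_e\text{ and }y\text{ fits }I_e.
\end{equation}
Moreover, $y^*$ fits the whole half. Admissibility is clear. Given a constraint, the union of the sets $I_e$ over its coordinates has at most $30$ elements, so some $y$ fits it. By \eqref{eq:pinned}, $y^*$ gives the same bits on the constraint as this $y$.

Now expand $F$ as a polynomial of degree at most four in the primary bits $[x_e\neq y_e]$. Replace $x$ by $x^*$ in each half that is not pinned, replace $y$ by $y^*$ in each half that is pinned, and apply $\mu$. Call the result $F^*$. By \eqref{eq:free} and \eqref{eq:pinned}, the contribution of each monomial to $F_\mu-F^*$ vanishes when $y$ fits the union of the corresponding sets $I_e$. This union has at most $24$ elements, so $F_\mu-F^*\in\cJ_\mu$ by ($*$). There are three cases.

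If neither half is pinned, then $F^*=F(x^*,\cdot)$. This lies in $\Sigma$ by Lemma~\ref{lem:form}, which proves (1).

If both halves are pinned, then $F^*$ is the constant $F_\mu(y^*)$. Since $V_\mu(y^*)=0$, the hypothesis of (2) makes this constant nonnegative.

If exactly one half is pinned, we may assume that it is the second, as $f$ is even. Then
\[ F^*(y)=g(\tau(x^*,y^1)),\qquad\text{where}\quad g(\sigma)=\mu\big(x\mapsto f(\sigma-\tau(x^2,y^*))\big). \]
Apply Lemma~\ref{lem:system}(2) to the nonnegative polynomial $f(\sigma-\cdot)$. Since $y^*$ fits the second half, $\mu$ is nonnegative on each resulting term, so $g(\sigma)\geq0$. We may therefore apply Lemma~\ref{lem:system}(2) to $g$, and obtain $F^*(y)=\sum_\Gamma\varphi_\Gamma(z(x^*,y^1))$. If $y$ fits the coordinates of $\Gamma$, then $z(x^*,y^1)$ satisfies $\Gamma$ by \eqref{eq:free}. Thus $F^*\in\cJ_\mu$ by ($*$), and (2) follows.
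\end{proof}

\begin{proposition}\label{prop:polytope}
There are a positive integer $t$ and a rational polytope $P\subset\RR_+^\Omega$ of positive dimension such that every row of $M=F+tV$ is a nonnegative multiple of a point of $P$, and $P$ has a lift of size $d^{O(1)}$ with rational coefficients.
\end{proposition}

\begin{proof}
Call $\mu\in\cD$ \emph{free} if it pins neither half. When a free $\mu$ is written as a convex combination of vertices of $\cD$ with positive weights, those vertices are free, since their supports are contained in those of $\mu$. By Lemma~\ref{lem:cases}(1), applied to the finitely many free vertices, there is a positive integer $t_0$ such that every free $\mu$ lies in
\[ \cD_1=\{\mu\in\cD: F_\mu+t_0V_\mu\in\Sigma\}. \]
This set is contained in the rational polytope
\[ \cD_2=\{\mu\in\cD: F_\mu+t_0V_\mu\geq0\text{ on }\Omega\}. \]
By Lemma~\ref{lem:cases}(2) there is an integer $t\geq t_0$ such that $F_\mu+tV_\mu\in\cJ$ for every vertex $\mu$ of $\cD_2$ that is not free. The other vertices of $\cD_2$ belong to $\cD_1$. Consequently
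\begin{equation}\label{eq:cone}
\cC:=\cJ+\cone\{F_\mu+tV_\mu:\mu\in\cD_2\}=\cJ+\cone\{F_\mu+tV_\mu:\mu\in\cD_1\}.
\end{equation}
The first description shows that $\cC$ is a rational polyhedral cone of nonnegative functions. Evaluation at a point $x\in\Omega$ is a free functional, so $\cC$ contains the rows of $M$. Let $P=\{\varphi\in\cC:\sum_y\varphi(y)=1\}$. This is a rational polytope, and it has positive dimension because $\cJ\subseteq\cC$.

By the second description, $\cC$ consists of the functions $\sum_\kappa\gamma_\kappa\kappa+F_\nu+tV_\nu$ for which
\[ \gamma\geq0,\qquad \nu\in\cone\cD,\qquad F_\nu+t_0V_\nu=\sum_{\kappa,\kappa'}Z_{\kappa\kappa'}\,\kappa\kappa'\quad\text{for some psd matrix }Z. \]
Here $\kappa$ and $\kappa'$ run over the conjunctions. The condition on $\nu$ says that its values on the conjunctions of at most five coordinates are nonnegative. Placing these values, the $\gamma_\kappa$ and $Z$ on the diagonal of a block matrix gives the required lift of $P$.
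\end{proof}

\begin{remark}
We do not claim that $\cD_1$ is a polytope. The point of \eqref{eq:cone} is that any curved part of its image disappears when $\cJ$ is added.
\end{remark}

We turn to rational factorizations. The next lemma says that a map on $X$ with few components can be interpolated by a polynomial in $\tau$ of low degree, starting from almost any point. The use of a low rank matrix in each coordinate to pass between rank and degree is in the spirit of \cite{PR18}.

\begin{lemma}\label{lem:interpolation}
Let $w:X\to\QQ^m$ be any map. For all but at most $m2^{-d}|X|$ points $x\in X$, there is a polynomial map $h:\QQ^6\to\QQ^m$ of degree at most $32d$ such that $h(0)=w(x)$ and
\[ h(\sigma)\in\spn\{w(y):(x,y)\text{ is legal and }\tau(x,y)=\sigma\}\qquad\text{for all }\sigma\in G. \]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the space of functions $\lambda:X\to\QQ$ such that
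\begin{equation}\label{eq:kernel}
\sum_{y_I\in\cF^I}\lambda(y)w(y)\prod_{e\in I}T(x_e,y_e)=0
\end{equation}
for every $I\subseteq E$ of size $d$, every $x_I\in\cF^I$, and every choice of the coordinates of $y$ outside $I$. By Lemma~\ref{lem:flags}(2), the codimension of $\Lambda$ is at most
\[ m\binom{|E|}{d}(\rank T)^d\,|\cF|^{|E|-d}\leq m2^{-d}|X|. \]
This also bounds the number of points at which every member of $\Lambda$ vanishes. For any other point $x$, choose $\lambda\in\Lambda$ with $\lambda(x)=1$. For $z\in\{0,1\}^E$ with $|z|$ ones, put
\[ h_0(z)=(-1)^{|z|}\sum_{y:\,z(x,y)=z}\lambda(y)w(y)\prod_{e\in E}T(x_e,y_e). \]
Then $h_0(0)=w(x)$, and $y$ contributes to the sum only if every $(x_e,y_e)$ is admissible. By \eqref{eq:kernel}, the alternating sum of $h_0$ over each $d$-dimensional face of the cube is zero. So $h_0$ has degree less than $d$, and Lemma~\ref{lem:system}(3) supplies $h=\widehat{h_0}$.
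\end{proof}

We apply this lemma once in each half. The first application divides the factors by the products $\xi_i\eta_j$, and the second isolates the term of lowest order.

\begin{proposition}\label{prop:lower}
If $d$ is large enough, then $\rankq M\geq2^{d/5}$.
\end{proposition}

\begin{proof}
Take a rational psd factorization of size $K$. By diagonalization over $\QQ$ and Lagrange's four square theorem, each factor is a sum of $4K$ matrices $\mathbf v\mathbf v^T$ with $\mathbf v\in\QQ^K$. Collect the vectors of the column $y$ in one vector $w(y)\in\QQ^m$, where $m=4K^2$. Then there are rational linear maps $L_x$ such that
\[ M(x,y)=\|L_xw(y)\|^2\qquad\text{for all }x,y\in\Omega. \]
Set $m'=1+\big(9m(32d+1)^6\big)^2$. It suffices to prove that $m'\geq2^{d-1}$, since $m'=O(K^4d^{12})$. Suppose that $m'<2^{d-1}$. In the rest of the proof, $u,v,x,y$ denote points of $X$.

For each $y$, apply Lemma~\ref{lem:interpolation} to the map $u\mapsto w(u,y)$. Fewer than half of the points are exceptional each time. So there are a point $v$ and a set $Y$ containing more than half of $X$ such that $v$ is not exceptional for any $y\in Y$. For $y\in Y$, let $h_y$ be the resulting polynomial map, with $h_y(0)=w(v,y)$. Every monomial that survives on the left side below involves both $\xi$ and $\eta$, so we can write
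\[ h_y(0,0)-h_y(\xi,0)-h_y(0,\eta)+h_y(\xi,\eta)=\sum_{i,j=1}^3\xi_i\eta_j\,\psi_{y,ij}(\xi,\eta) \]
with rational polynomial maps $\psi_{y,ij}$ of degree at most $32d$.

Let $(x,y)$ be legal, with $y\in Y$ and $\tau(x,y)=\sigma=(\xi,\eta)$. Let $\sigma'\in G$ be one of $(\xi,0)$, $(0,\eta)$ and $(\xi,\eta)$. Since $f$ is biquadratic, $f(\sigma'-\sigma)=0$. Hence $L_{(v,x)}w(u,y)=0$ whenever $(v,u)$ is legal and $\tau(v,u)=\sigma'$, and it follows that $L_{(v,x)}h_y(\sigma')=0$. On the other hand, $(v,v)$ is legal with $\tau(v,v)=0$, so $\|L_{(v,x)}h_y(0)\|^2=f(-\sigma)=f(\sigma)$. We conclude that
\begin{equation}\label{eq:divided}
\Big\|\sum_{i,j}\xi_i\eta_j\,L_{(v,x)}\psi_{y,ij}(\sigma)\Big\|^2-f(\sigma)=0
\qquad\text{if }y\in Y,\ (x,y)\text{ is legal and }\sigma=\tau(x,y).
\end{equation}

List the coefficients of the nine maps $\psi_{y,ij}$ in a vector $\theta(y)$ of length $9m(32d+1)^6$. Define $w':X\to\QQ^{m'}$ by $w'(y)=(1,\theta(y)\otimes\theta(y))$ for $y\in Y$, and $w'(y)=0$ otherwise. Apply Lemma~\ref{lem:interpolation} to $w'$. Some $x\in Y$ is not exceptional. Fix it, and let $h'$ be its polynomial map, so that $h'(0)=w'(x)$.

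For this $x$, the left side of \eqref{eq:divided}, regarded as a polynomial in $\sigma$, has the form $\Theta(\sigma)w'(y)$. Here $\Theta$ is a row vector of polynomials that does not depend on $y$, and all its terms have degree between $4$ and $64d+4$. We have $\Theta(\sigma)w'(y)=0$ whenever $(x,y)$ is legal and $\tau(x,y)=\sigma$; for $y\notin Y$ this is trivial. So the polynomial $\Theta(\sigma)h'(\sigma)$ vanishes on $G$. Its degree is at most $96d+4\leq100d$, so it is identically zero.

Since $\Theta$ has no terms of degree below four, the quartic part of $\Theta(\sigma)h'(\sigma)$ is that of $\Theta(\sigma)h'(0)=\Theta(\sigma)w'(x)$. Its vanishing says that
\[ f(\xi,\eta)=\Big\|\sum_{i,j}\xi_i\eta_j\,L_{(v,x)}\psi_{x,ij}(0)\Big\|^2. \]
This is a rational sum of squares, contrary to Lemma~\ref{lem:form}.
\end{proof}

It remains to transfer the bound from $M$ to the slack matrix.

\begin{theorem}\label{thm:main}
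There is a constant $c>0$ such that, for every sufficiently large $k$, some rational polytope $P$ satisfies
\[ \rankpsd S_P\leq k\qquad\text{and}\qquad\rankq S_P\geq2^{k^c}. \]
Moreover, $P$ has a lift of size at most $k$ with rational coefficients.
\end{theorem}

\begin{proof}
Take $P$ and $M$ from Proposition~\ref{prop:polytope}. The lift has size at most $d^C$ for an absolute constant $C$. With $d=\lfloor k^{1/C}\rfloor$, Proposition~\ref{prop:quotes}(1) gives $\rankpsd S_P\leq k$.

Each row of $M$ is a rational vector in the cone over $P$, and so is a nonnegative rational combination of the vertices. Each coordinate function $\varphi\mapsto\varphi(y)$ is rational and nonnegative on $P$. By Farkas' lemma it agrees on $P$ with a nonnegative rational combination of the facet slacks. Thus $M=US_PW$ for nonnegative rational matrices $U$ and $W$. Taking the same combinations of factors turns a rational psd factorization of $S_P$ into one of $M$ of the same size. By Proposition~\ref{prop:lower}, $\rankq S_P\geq2^{d/5}$, and any $c<1/C$ will do.
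\end{proof}

\begin{remark}
Diagonal factors show that $\rankq S_P$ is at most the number of vertices of $P$. By Proposition~\ref{prop:quotes}, every rational polytope with $\rankpsd S_P\leq k$ therefore has $\rankq S_P\leq2^{k^2}$. So Theorem~\ref{thm:main} is optimal up to the exponent $c$, which is very small in our proof. The last assertion of the theorem also shows that Proposition~\ref{prop:quotes}(1) fails over $\QQ$, even if a polynomial loss is allowed: a small lift with rational coefficients need not yield a small rational factorization.
\end{remark}

\end{document}
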